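# On regularized Radon–Nikodym differentiation at jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized kernel estimators of a Radon–Nikodym derivative $\beta=dq/dp$ are continuous functions, so they assign a value to $\beta$ even where it jumps. We determine this value. It is the mean of the two one-sided limits of $\beta$, weighted by the *square roots* of the one-sided densities of $p$. We prove this in every dimension, for translation invariant kernels of Sobolev type and for regularization schemes of arbitrarily high qualification. No source condition is needed, and the sample sizes only have to satisfy the usual bandwidth condition of local averaging. On the line, for a single jump, the same law holds for every continuous translation invariant kernel whose space is dense in $L_{2,p}$, including the Gaussian kernel. We also find the asymptotics of the regularized Christoffel function at a jump of the density.

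## 1 Introduction

This paper concerns the point values that regularized methods in a reproducing kernel Hilbert space (RKHS) assign to the Radon–Nikodym derivative $\beta=dq/dp$ of two probability measures.

The basic method of this kind is KuLSIF (Kanamori et al., 2012), which Gizewski et al. (2022) extended to general regularization schemes. Nguyen, Zellinger and Pereverzyev (2023) proved pointwise error bounds for these schemes in terms of source conditions and regularized Christoffel functions. Their source conditions place $\beta$ in the RKHS and so make it continuous. More recently, Liu et al. (2026) obtained $L_2$-rates for unbounded ratios, under a source condition on a relative ratio. Holzmann and Meister (2026) developed a pointwise theory for a local polynomial estimator, which allows rough densities but again requires a continuous ratio.

However, $\beta$ usually jumps when one of the two densities does, for instance when the sampling rate changes at a threshold. Which version of the derivative does regularization select there? Let $p_\pm$ and $\beta_\pm$ be the one-sided limits of the density of $p$ and of $\beta$. The analogy with Fourier series suggests the mean of $\beta_\pm$ with equal weights. Differentiation of measures along balls gives the mean with weights $p_\pm$. One might also expect the answer to depend on the kernel and on the scheme. To our knowledge the question has not been studied. The closest work is that of Pauwels et al. (2018), who found the asymptotics of the regularized Christoffel function at continuity points of the density and left discontinuity points open.

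We show that the answer is

$$\beta_*=\frac{\sqrt{p_-}\,\beta_-+\sqrt{p_+}\,\beta_+}{\sqrt{p_-}+\sqrt{p_+}},\tag{1}$$

regardless of the dimension, the smoothness and anisotropy of the kernel, and the qualification of the scheme (Theorem 8). The case without a jump gives consistency at almost every point for an arbitrary density $p$ and any $\beta\in L_{2,p}$. Theorem 10 answers the question of Pauwels et al. at jumps between positive values. Theorem 12 establishes (1), with an error bound, for general translation invariant kernels on the line.

Several of the ideas are classical. We work with the equivalent kernel of Silverman (1984) and localize it by a Caccioppoli-type iteration. We then compute its limit by Wiener–Hopf factorization (Krein, 1958), in the exponential form used by Spitzer (1956). The kernel drops out of (1) for the same reason that a continuous symmetric step distribution drops out of the fluctuation theorem of Sparre Andersen (1954). Theorem 12 instead uses a quadratic identity like the one behind the $\sqrt\epsilon$-law of radiative transfer (Frisch and Frisch, 1975).

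## 2 Assumptions and auxiliary estimates

Let $p$ and $q=\beta p$ be probability measures on $\mathbb R^d$. We observe independent i.i.d. samples $X_p=\{x_1,\dots,x_n\}$ from $p$ and $X_q=\{x_1',\dots,x_m'\}$ from $q$, with empirical measures $\hat p$ and $\hat q$. For a bounded kernel $K$ with RKHS $\mathcal H_K$ and a finite positive measure $\mu$, put

$$T_\mu f=\int K(\cdot,y)f(y)\,d\mu(y),\qquad f\in L_{1,\mu}.$$

On $\mathcal H_K$ this operator is self-adjoint and non-negative. The estimator and the regularized Christoffel function considered by Nguyen et al. (2023) are

$$\beta^\lambda_{\mathbf X}=g_\lambda(T_{\hat p})\,T_{\hat q}\mathbf 1,\qquad C_\lambda(x)=\big\langle K(\cdot,x),(\lambda I+T_p)^{-1}K(\cdot,x)\big\rangle_{\mathcal H_K}.$$

The functions $g_\lambda$ are specified in Section 3. If the measures live on a subset of $\mathbb R^d$, restricting the kernel to that subset changes neither quantity there.

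All function spaces are complexified, $H^s=H^s(\mathbb R^d)$ is the Sobolev space, and $B_r$ is the ball of radius $r$ about the origin. The letter $c$ stands for constants that depend only on $K$, $p$, $q$ and the scheme. The next two assumptions are in force through Section 5.1.

**Assumption 1** (Kernel). *We have $K(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}a(\omega)^{-1}d\omega$, where $a$ is smooth, real and even. For some real $s>d/2$ and all multi-indices $\gamma$,*

$$a(\omega)\ge c^{-1}(1+|\omega|)^{2s},\qquad|\partial^\gamma a(\omega)|\le c_\gamma(1+|\omega|)^{2s-|\gamma|}.$$

Then $\mathcal H_K=H^s$ with an equivalent norm. All Matérn kernels, isotropic or not, are of this form.

We place the point of interest at the origin. The blow-up of a measure $\mu$ is $\mu^{[r]}(A)=r^{-d}\mu(rA)$. Vague convergence means convergence against continuous functions of compact support, and we identify a density with its measure.

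**Assumption 2** (Jump point). *There are half-spaces $\Omega_\pm=\{x:\pm x\cdot e>0\}$, with $|e|=1$, and numbers $p_\pm>0$, $\beta_\pm\ge0$ such that, vaguely as $r\to0$,*

$$p^{[r]}\to V:=p_-1_{\Omega_-}+p_+1_{\Omega_+},\qquad q^{[r]}\to W:=p_-\beta_-1_{\Omega_-}+p_+\beta_+1_{\Omega_+}.$$

*Moreover, $\beta\in L_{2,p}$ and $\int_{B_r}\beta^2dp\le cr^d$ for all $r>0$.*

For example, this holds if $\beta$ is bounded and both densities have one-sided limits at a point of a $C^1$ hypersurface, those of $p$ being positive. The assumption does not require $p$ to have a density, and the support of $p$ may have holes arbitrarily close to the origin. It implies $p(B_r)+q(B_r)\le cr^d$.

Fix a smooth function $0\le\eta\le1$ that equals $1$ on $B_1$ and is supported in $B_{3/2}$. Put

$$\eta_r=\eta(\cdot/r),\qquad\chi_r=1-\eta_r,\qquad\zeta=\eta_4.$$

For $0<r\le1$ let $a_r(\omega)=r^{2s}a(\omega/r)$, and define

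$$\langle f,g\rangle_r=(2\pi)^{-d}\int a_r\hat f\,\overline{\hat g}\,d\omega,\qquad N_r(f)^2=\langle f,f\rangle_r+\|f\|^2_{L_2(B_1)},$$

$$[f,g]_r=\langle\eta f,g\rangle_r-\langle f,\eta g\rangle_r.$$

Here $\hat f$ is the Fourier transform of the function $f$. The rescaling $f^{[r]}(x)=r^{d/2-s}f(rx)$ satisfies $\langle f^{[r]},g^{[r]}\rangle_r=\langle f,g\rangle_{\mathcal H_K}$.

**Lemma 3.** *Let $f,g\in H^s$ and $\vartheta=\min\{1,1/s\}$. The following bounds are uniform in $0<r\le1$.*

1. *For $\phi\in C_c^\infty$ we have $\|\phi f\|_{H^s}\le c_\phi N_r(f)$. Also $\int|f|(1+|x|)^{-d-2s}dx\le cN_r(f)$.*
2. *If $f$ has compact support at positive distance from the support of $g$, then*
$$|\langle f,g\rangle_r|\le c\iint|f(x)||g(y)||x-y|^{-d-2s}dx\,dy.$$
3. *We have*
$$|[f,g]_r|\le c\,\|\zeta f\|_{L_2}^{\vartheta}N_r(f)^{1-\vartheta}N_r(g)+c\,N_r(f)\|\zeta g\|_{L_2}.$$

**Proof.** 1. Write $f=f_0+f_1$, where $\hat f_0=\hat f\,1_{\{|\omega|\le1\}}$. Since $a_r\ge c^{-1}|\omega|^{2s}$, we have $\|f_1\|_{H^s}\le cN_r(f)$.

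Let $l$ be the least integer greater than $s-d/2$. The Cauchy–Schwarz inequality in the Fourier variable gives $\|\partial^\gamma f_0\|_\infty\le cN_r(f)$ for all $|\gamma|\ge l$. If $P$ is the Taylor polynomial of $f_0$ of degree $l-1$ at the origin, then $f_0-P$ and its derivatives are therefore bounded by $c(1+|x|)^lN_r(f)$. Hence $\|P\|_{L_2(B_1)}\le cN_r(f)$, which bounds the coefficients of $P$.

This proves the first claim, and also $|f(x)|\le c(1+|x|)^lN_r(f)$. The second claim follows because $l\le s-d/2+1<2s$.

2. Under the derivative bounds of Assumption 1, the inverse Fourier transform $\check a$ agrees away from the origin with a function bounded by $c|x|^{-d-2s}$ (Stein, 1993, Chapter VI, §4). The same bound then holds for $\check a_r(x)=r^{d+2s}\check a(rx)$.

3. Since $2s>1$, we have $|\nabla a_r(\omega)|\le c(1+|\omega|)^{2s-1}$. Consequently

$$|a_r(\omega)-a_r(\omega')|\le c(1+|\omega-\omega'|)^{3s}(1+|\omega'|)^{s-1}(1+|\omega|)^s.$$

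Insert this into

$$[f,g]_r=(2\pi)^{-2d}\iint\big(a_r(\omega)-a_r(\omega')\big)\hat\eta(\omega-\omega')\hat f(\omega')\overline{\hat g(\omega)}\,d\omega'd\omega.$$

As $\hat\eta$ decays rapidly, Young's inequality gives $|[f,g]_r|\le c\|f\|_{H^{s-1}}\|g\|_{H^s}$. Next, $\eta\zeta=\eta$ implies

$$[f,g]_r=[\zeta f,\zeta g]_r+\langle\eta f,(1-\zeta)g\rangle_r-\langle(1-\zeta)f,\eta g\rangle_r.$$

For the first term use the bound just proved, the inequality $\|\zeta f\|_{H^{s-1}}\le\|\zeta f\|_{L_2}^\vartheta\|\zeta f\|_{H^s}^{1-\vartheta}$, and part 1. By parts 1 and 2, the other two terms are at most $c\|\zeta f\|_{L_2}N_r(g)$ and $cN_r(f)\|\zeta g\|_{L_2}$. Since $\|\zeta f\|_{L_2}\le cN_r(f)$, the claim follows. ∎

For a signed measure $\mu$ put $\|\mu\|_*=\sup\{|\int\zeta|f|^2d\mu|:\|f\|_{H^s}\le1\}$. Applying part 1 of Lemma 3 with $\phi=\eta_6$, we get

$$\Big|\int\zeta|f|^2d\mu\Big|\le c\|\mu\|_*N_r(f)^2.\tag{2}$$

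The functions $\zeta|f|^2$ with $\|f\|_{H^s}\le1$ are uniformly bounded, equicontinuous and supported in $B_6$. Vague convergence is uniform on such a family, so

$$\|p^{[r]}-V\|_*\to0\qquad(r\to0).\tag{3}$$

Call the numbers $1,\frac12,\frac14,\dots$ dyadic. We say that a finite positive measure $\mu$ is *$h$-admissible* if $\|T_\mu-T_p\|_{\mathcal H_K\to\mathcal H_K}\le h^{d/4}$ and

$$\|\mu^{[r]}-p^{[r]}\|_*\le(h/r)^{d/4}\quad\text{for all dyadic }r\ge h.$$

This property is preserved when $h$ increases, and $p$ itself has it for every $h$.

**Lemma 4.** *For $0<h\le1$, the measure $\hat p$ is $h$-admissible with probability at least $1-c/(nh^d)$.*

**Proof.** Let $G_x$ represent evaluation at $x$ in $H^s$. The form $\int\zeta|f|^2d\hat p^{[r]}$ is given by the mean of the $n$ independent operators $r^{-d}\zeta(x_i/r)\,G_{x_i/r}\otimes G_{x_i/r}$. Their Hilbert–Schmidt norms have second moment at most $cr^{-2d}p(B_{6r})\le cr^{-d}$. Hence

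$$\mathbb E\|\hat p^{[r]}-p^{[r]}\|_*^2\le c/(nr^d).$$

By Chebyshev's inequality, the condition at scale $r$ fails with probability at most $c(h/r)^{d/2}/(nh^d)$. These bounds form a geometric series. In the same way $\mathbb E\|T_{\hat p}-T_p\|^2\le c/n$, so the remaining condition fails with probability at most $c/(nh^{d/2})$. ∎

## 3 Regularization schemes and the half-space equation

### 3.1 Regularization schemes

Fix $\theta<\pi$ and let $\Sigma=\{z\in\mathbb C\setminus\{0\}:|\arg z|\le\theta\}$. Then

$$|t+z|\ge\cos(\theta/2)\,(t+|z|),\qquad t\ge0,\ z\in\Sigma.\tag{4}$$

We consider the real-valued families

$$g_\lambda(t)=\int\frac{d\nu(w)}{t+\lambda w},\tag{5}$$

where $\nu$ is a complex measure of total mass $1$, supported in $\Sigma\cap\{|w|\ge w_0\}$ for some $w_0>0$, with $\int|w|\,d|\nu|<\infty$. This class contains the following schemes.

- Lavrentiev regularization, that is KuLSIF, has $\nu=\delta_1$.
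- Tikhonov regularization $g_\lambda(t)=t/(t^2+\lambda^2)$ has $\nu=(\delta_i+\delta_{-i})/2$.
- The $l$ times iterated Lavrentiev scheme, of qualification $l$, has $g_1(t)=\sum_{j=1}^l(1+t)^{-j}$. Here (5) is Cauchy's formula $g_1(t)=\frac1{2\pi i}\oint_{|\xi+1|=1/2}\frac{g_1(\xi)}{t-\xi}d\xi$, with $w=-\xi$.
- Asymptotic regularization, of infinite qualification, has $g_1(t)=(1-e^{-t})/t=\frac1{2\pi i}\int\frac{e^{-\xi}}{\xi(t-\xi)}d\xi$. The integral runs over the positively oriented boundary of $\{|\arg(\xi+1)|<\pi/4\}$.

For $z\in\Sigma$, define the equivalent kernel $k_z^\mu=(zI+T_\mu)^{-1}K(\cdot,0)$. It is the solution $k$ of

$$z\langle k,f\rangle_{\mathcal H_K}+\int k\bar f\,d\mu=\overline{f(0)},\qquad f\in\mathcal H_K.\tag{6}$$

Since $T_\mu$ is real and self-adjoint, $[(zI+T_\mu)^{-1}K(\cdot,y)](x)$ is symmetric in $x$ and $y$. Therefore

$$\beta^\lambda_{\mathbf X}(0)=\int\Big(\int k^{\hat p}_{\lambda w}\,d\hat q\Big)d\nu(w).\tag{7}$$

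### 3.2 The half-space equation

The next statement solves the equation that arises from (6) after a blow-up. It is the source of the square roots in (1).

**Proposition 5.** *Let $w\in\Sigma$. Let $a_0$ be real, even and smooth on $\mathbb R^d\setminus\{0\}$, with $a_0\ge c^{-1}|\omega|^{2s}$ and $|\partial^\gamma a_0|\le c_\gamma|\omega|^{2s-|\gamma|}$. Then*

$$w\,a_0(-i\nabla)\kappa+V\kappa=\delta_0\tag{8}$$

*has exactly one solution $\kappa\in H^s$. This solution is integrable, and*

$$p_\pm\int_{\Omega_\pm}\kappa\,dx=\frac{\sqrt{p_\pm}}{\sqrt{p_-}+\sqrt{p_+}},\qquad\kappa(0)=\frac1{(2\pi)^d}\int_0^1\!\!\int\frac{d\omega\,d\tau}{wa_0(\omega)+(1-\tau)p_-+\tau p_+}.\tag{9}$$

**Proof.** The difference $v$ of two solutions satisfies $w(2\pi)^{-d}\int a_0|\hat v|^2+\int V|v|^2=0$, so $v=0$ by (4).

To construct a solution, put $b=wa_0$ and $\Delta=p_+-p_-$, and define $\psi$ by

$$\hat\psi=\int_0^1\frac{d\tau}{b+p_-+\tau\Delta}.\qquad\text{Then}\qquad e^{\Delta\hat\psi}=\frac{b+p_+}{b+p_-}.\tag{10}$$

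Because $2s>d$, setting $a_0(0)=0$ makes $a_0$ a $C^d$ function on $\mathbb R^d$. By (4), $\hat\psi$ and its derivatives of order at most $d$ are $O((1+|\omega|)^{-2s})$. Thus $\psi$ is even, bounded and continuous, and $(1+|x|)^d\psi\in L_2$. In particular $\psi\in L_1$.

If $\Delta=0$, then $\kappa=\psi$ has all the stated properties. Otherwise let $\psi_\pm=\psi1_{\Omega_\pm}$, and use convolution powers to define

$$\kappa_-=\sum_{j\ge1}\frac{\Delta^{j-1}}{j!}\psi_-^{*j},\qquad\kappa_+=\sum_{j\ge1}\frac{(-\Delta)^{j-1}}{j!}\psi_+^{*j},\qquad\kappa=\kappa_-+\kappa_+.$$

The series converge uniformly and in $L_1$. Each half-space is closed under addition, so $\kappa_\pm$ vanishes outside $\Omega_\pm$. The Fourier transforms are

$$\hat\kappa_-=\frac{e^{\Delta\hat\psi_-}-1}{\Delta},\qquad\hat\kappa_+=\frac{1-e^{-\Delta\hat\psi_+}}{\Delta}.\tag{11}$$

By (10) we have $(b+p_-)e^{\Delta\hat\psi_-}=(b+p_+)e^{-\Delta\hat\psi_+}$. Hence

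$$(b+p_-)\hat\kappa_-+(b+p_+)\hat\kappa_+=1,$$

which is (8). Moreover, $(b+p_-)\hat\kappa=1-\Delta\hat\kappa_+$ is bounded, so $\kappa\in H^s$.

Since $\psi$ is even, each half-space carries half of its integral. Thus $\Delta\hat\psi_\pm(0)=\frac12\log(p_+/p_-)$, and (11) at $\omega=0$ gives the first formula in (9).

For $j\ge2$ the function $\psi_\pm^{*j}$ is continuous and vanishes on $\Omega_\mp$, so it vanishes at the origin. The continuous representative of $\kappa$ therefore has $\kappa(0)=\psi(0)$, which is the second formula. ∎

## 4 Estimates for the equivalent kernel

We now show that $k_z^\mu$ is concentrated at distances of order $|z|^{1/(2s)}$ from the origin, whatever $p$ looks like elsewhere.

**Proposition 6** (Localization bound). *There is $h_0>0$ with the following property. Let $z\in\Sigma$ and $h=|z|^{1/(2s)}\le h_0$, and let $\mu$ be $h$-admissible. Then $k=k_z^\mu$ satisfies*

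$$\|h^dk(h\,\cdot)\|_{H^s}\le c,\qquad\int|k|\,dq\le c,\qquad\int_{|x|>Mh}|k|\,dq\le cM^{-d/16}\quad(1\le M\le1/h).$$

**Proof.** We use the norm $\mathcal E$ given by

$$\mathcal E(f)^2=\|f\|^2_{\mathcal H_K}+h^{-2s}\int|f|^2d\mu=\langle f^{[r]},f^{[r]}\rangle_r+(r/h)^{2s}\int|f^{[r]}|^2d\mu^{[r]}.$$

*Step 1: a bound at each scale.* Put $\delta_r=\|\mu^{[r]}-V\|_*$. By (2),

$$\min\{p_-,p_+\}\int\zeta|f^{[r]}|^2dx\le(h/r)^{2s}\mathcal E(f)^2+c\delta_r\Big(\mathcal E(f)^2+\int\zeta|f^{[r]}|^2dx\Big).$$

For dyadic $r\ge h$ we have $\delta_r\le(h/r)^{d/4}+\|p^{[r]}-V\|_*$. Let $0<\varepsilon<1$. By (3) there are $R\ge1$ and a dyadic $\rho$, independent of $z$ and $\mu$, such that

$$\|\zeta f^{[r]}\|_{L_2}\le\varepsilon\,\mathcal E(f),\qquad N_r(f^{[r]})\le2\,\mathcal E(f)\tag{12}$$

for all $f\in H^s$ and all dyadic $r\in[Rh,\rho]$. We take $h_0=\rho/(2R)$ and let $r_0$ be the dyadic number in $[Rh,2Rh)$.

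*Step 2: a recursion over the scales.* Define

$$U(r)=\mathcal E(\chi_rk),\qquad F(r)=\|\eta k^{[r]}\|_{L_1}=r^{-s-d/2}\|\eta_rk\|_{L_1}.$$

Let $r\in[2r_0,\rho]$ be dyadic and put $g=(\chi_rk)^{[r]}$. Testing (6) with $\chi_r^2k$, which vanishes at the origin, gives

$$\|\chi_rk\|^2_{\mathcal H_K}+z^{-1}\int|\chi_rk|^2d\mu=\|\chi_rk\|^2_{\mathcal H_K}-\langle k,\chi_r^2k\rangle_{\mathcal H_K}=-[k^{[r]},g]_r.$$

By (4), it follows that $U(r)^2\le c|[k^{[r]},g]_r|$.

Split $k=\chi_{r/2}k+\eta_{r/2}k$. By part 3 of Lemma 3 and (12), the first summand contributes at most $c\varepsilon^\vartheta U(r/2)U(r)$. The function $f=(\eta_{r/2}k)^{[r]}$ is supported in $B_{3/4}$, so $[f,g]_r=\langle f,(1-\eta)g\rangle_r$. By parts 1 and 2 of Lemma 3, its modulus is at most $c\|f\|_{L_1}N_r(g)\le cF(r/2)U(r)$.

Using the same splitting and (12) for $F(r)$, we arrive at

$$U(r)\le c\varepsilon^\vartheta U(r/2)+cF(r/2),\qquad F(r)\le c\varepsilon U(r/2)+2^{-s-d/2}F(r/2).$$

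Here $c$ does not depend on $\varepsilon$. Put $\sigma=s+7d/16$ and $\Phi=U+\varepsilon^{-1/2}F$. Then

$$\Phi(r)\le\max\big\{c\varepsilon^\vartheta+c\varepsilon^{1/2},\ 2^{-s-d/2}+c\varepsilon^{1/2}\big\}\,\Phi(r/2)\le2^{-\sigma}\Phi(r/2)$$

if $\varepsilon$ is small enough. We fix such an $\varepsilon$, and with it $R$ and $\rho$.

To start the recursion, test (6) with $k$. Using (4), part 1 of Lemma 3 and (12) at the scale $r_0$, we get

$$h^{2s}\mathcal E(k)^2\le c|k(0)|=cr_0^{s-d/2}|k^{[r_0]}(0)|\le ch^{s-d/2}\mathcal E(k).$$

Part 1 of Lemma 3 and (12) also give $\Phi(r_0)\le c\,\mathcal E(k)$. Therefore

$$\mathcal E(k)\le ch^{-s-d/2},\qquad r^sU(r)\le ch^{-d/2}(h/r)^{7d/16}\quad\text{for dyadic }r\in[r_0,\rho].\tag{13}$$

*Step 3: summation.* For dyadic $r\in[r_0,\rho)$ let $A_r=B_{4r}\setminus B_{2r}$, and let $A_\rho=\mathbb R^d\setminus B_{2\rho}$. On $A_r$ we have $k=\chi_rk$, and

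$$\|k\|_{L_2(A_r)}\le cr^sU(r),\qquad\int_{A_r}|k|^2dp\le cr^{2s}\big((h/r)^{2s}+(h/r)^{d/4}\big)U(r)^2.\tag{14}$$

For $r<\rho$ this follows from (12), from (2) applied to $p^{[r]}-\mu^{[r]}$, and from admissibility. For the fixed scale $\rho$ it follows from $\|f\|_{L_2}\le c\|f\|_{\mathcal H_K}$ and $\|T_\mu-T_p\|\le h^{d/4}$.

By (12) and (13), $\|k\|_{L_2(B_{2r_0})}\le ch^{-d/2}$. Summing the first bound in (14) then gives $\|k\|_{L_2}\le ch^{-d/2}$. Together with $\|k\|_{\mathcal H_K}\le ch^{-s-d/2}$, this proves the first assertion. In particular $\|k\|_\infty\le ch^{-d}$, and so $\int_{B_{2r_0}}|k|\,dq\le c$.

Finally, (13), (14) and Assumption 2 give

$$\int_{A_r}|k|\,dq\le\Big(\int_{A_r}|k|^2dp\Big)^{1/2}\Big(\int_{A_r}\beta^2dp\Big)^{1/2}\le ch^{-d/2}(h/r)^{9d/16}r^{d/2}=c(h/r)^{d/16}.$$

Summation over $r$ proves the other two assertions. ∎

For a constant density $t>0$, the regularized Christoffel function equals

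$$C_\lambda^{(t)}=\frac1{(2\pi)^d}\int\frac{d\omega}{\lambda a(\omega)+t}.$$

We denote its average across the jump by $\overline C_\lambda=\int_0^1C_\lambda^{((1-\tau)p_-+\tau p_+)}d\tau$.

**Proposition 7** (Blow-up limit). *Let $w\in\Sigma$, $|w|=1$, and $z_j=h_j^{2s}w$ with $h_j\to0$. Let $\mu_j$ be $h_j$-admissible measures such that $\mu_j^{[h_j]}\to V$ vaguely. Then $k_j=k_{z_j}^{\mu_j}$ satisfies $\int k_j\,dq\to\beta_*$. If $w=1$, then also $k_j(0)/\overline C_{z_j}\to1$.*

**Proof.** It suffices to prove the claims along a further subsequence of any given subsequence. Put $\kappa_j=h_j^dk_j(h_j\,\cdot)$. By Proposition 6 we may assume that $\kappa_j\to\kappa$ weakly in $H^s$, and hence locally uniformly.

We have $|\partial^\gamma a_h|\le c_\gamma(h+|\omega|)^{2s-|\gamma|}$. By the Arzelà–Ascoli theorem we may also assume that $a_{h_j}\to a_0$, with all derivatives, locally uniformly away from the origin. The limit $a_0$ satisfies the conditions of Proposition 5.

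For $\phi\in C_c^\infty$, equation (6) with $f=\phi(\cdot/h_j)$ reads

$$w\langle\kappa_j,\phi\rangle_{h_j}+\int\kappa_j\bar\phi\,d\mu_j^{[h_j]}=\overline{\phi(0)}.$$

Since $a_{h_j}\hat\phi\to a_0\hat\phi$ in $L_2$, we can pass to the limit. Thus $\kappa$ is the solution of (8). For fixed $M\ge1$,

$$\int\eta_{Mh_j}k_j\,dq=\int\eta_M\kappa_j\,dq^{[h_j]}\to\int\eta_M\kappa W\,dx.$$

The remaining part of $\int k_j\,dq$ is at most $cM^{-d/16}$ in modulus, by Proposition 6. Letting $M\to\infty$ gives $\int k_j\,dq\to\int\kappa W\,dx$. By (9), this limit equals $\beta_*$ whatever $a_0$ is.

If $w=1$, dominated convergence and (9) give $h_j^d\,\overline C_{z_j}\to\kappa(0)>0$. Also $h_j^dk_j(0)=\kappa_j(0)\to\kappa(0)$. ∎

## 5 Limits of the pointwise evaluation

### 5.1 Kernels of Sobolev type

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let $g_\lambda$ be of the form (5). If $\lambda=\lambda_{m,n}$ satisfies*

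$$\lambda\to0,\qquad\min\{m,n\}\,\lambda^{d/(2s)}\to\infty,\tag{15}$$

*then*

$$\beta^\lambda_{\mathbf X}(0)\to\frac{\sqrt{p_-}\,\beta_-+\sqrt{p_+}\,\beta_+}{\sqrt{p_-}+\sqrt{p_+}}\qquad\text{in probability.}$$

**Proof.** Let $\mathcal G$ be the event that $\hat p$ is $(w_0\lambda)^{1/(2s)}$-admissible. It depends only on $X_p$, and its probability tends to $1$ by Lemma 4. For $w$ in the support of $\nu$, write $k=k_{\lambda w}^{\hat p}$ and $h=(\lambda|w|)^{1/(2s)}$, and put

$$Y(w)=\mathbb E\Big[1_{\mathcal G}\Big|\int k\,d\hat q-\beta_*\Big|\Big].$$

On $\mathcal G$ we have $\int|k|\,dq\le c$. For $h\le h_0$ this is Proposition 6, and for $h>h_0$ it follows from $\|k\|_{\mathcal H_K}\le ch^{-2s}$. Hence $Y(w)\le c$. By (7) and dominated convergence, it remains to prove that $Y(w)\to0$ for each fixed $w$.

For a continuous $\phi$ of compact support, the variance of $\int\phi\,d\hat p^{[h]}$ is at most $c_\phi/(nh^d)$, which tends to zero. Vague convergence is determined by countably many test functions. Every subsequence therefore has a further one along which, almost surely, $\hat p^{[h]}\to V$ vaguely and $\mathcal G$ eventually occurs. By Proposition 7, the bounded variable $1_{\mathcal G}(\int k\,dq-\beta_*)$ tends to zero in probability, and hence in mean.

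To treat the second sample, split $k=\eta_{Mh}k+\chi_{Mh}k$ with $M\ge1$ fixed. We bound the first part by its variance, using $\|k\|_\infty\le ch^{-d}$ and $q(B_{2Mh})\le c(Mh)^d$. We bound the second part by its $L_{1,q}$-norm. On $\mathcal G$, for small $h$, this gives

$$\mathbb E\Big[\Big|\int k\,d(\hat q-q)\Big|\ \Big|\ X_p\Big]\le c\Big(\frac{M^d}{mh^d}\Big)^{1/2}+cM^{-d/16}.$$

We pass to the limit in (15) and then let $M\to\infty$. ∎

**Remark 9.** Theorem 8 applies at most points of very general measures.

- Let $p$ have any density and let $\beta\in L_{2,p}$. At every common Lebesgue point of the densities of $p$, $q$ and $\beta^2p$ where the first is positive, Assumption 2 holds without a jump. Thus (15) implies $\beta^\lambda_{\mathbf X}(x)\to\beta(x)$ in probability for $p$-almost every $x$.
- Let both densities have locally bounded variation and let $\beta$ be bounded. By the Federer–Vol'pert theorem, every point outside a set of zero $(d-1)$-dimensional Hausdorff measure is an approximate continuity point or an approximate jump point of the pair of densities (Ambrosio et al., 2000, Theorem 3.78). Theorem 8 gives the limit at each such point with $p_\pm>0$.

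The bounds of Nguyen et al. (2023) require $n\lambda\ge\int C_\lambda\,dp$, whereas (15) permits $\lambda$ far below $1/n$. Unlike those bounds, Theorem 8 gives no rate.

The condition on $m$ cannot be weakened. Consider KuLSIF with $\beta_*>0$ and $h=\lambda^{1/(2s)}\to0$, where $nh^d\to\infty$ and $mh^d$ stays bounded. For fixed $M$, with probability bounded away from zero, no point of $X_q$ satisfies $|x|\le Mh$. Conditionally on this event and on $\mathcal G$, Proposition 6 bounds the mean of $|\beta^\lambda_{\mathbf X}(0)|$ by $cM^{-d/16}$. For large $M$ this excludes convergence to $\beta_*$.

**Theorem 10.** *Let Assumption 1 hold, and let $p^{[r]}\to V$ vaguely, with $p_\pm>0$. Then $C_\lambda(0)/\overline C_\lambda\to1$ as $\lambda\to0$. In particular, if $a(\omega)\sim|\omega|^{2s}$ at infinity, $\alpha=d/(2s)$ and $p_+\ne p_-$, then*

$$C_\lambda(0)\sim\lambda^{-\alpha}\,\frac{p_+^\alpha-p_-^\alpha}{\alpha\,(p_+-p_-)}\cdot\frac1{(2\pi)^d}\int\frac{d\omega}{1+|\omega|^{2s}}.$$

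**Proof.** Assumption 2 holds with $q=p$, and $C_\lambda(0)=k_\lambda^p(0)$. The first claim is therefore Proposition 7 with $\mu_j=p$. In the special case, dominated convergence gives $\lambda^\alpha C_\lambda^{(t)}\to t^{\alpha-1}(2\pi)^{-d}\int(1+|\omega|^{2s})^{-1}d\omega$, boundedly for $t$ between $p_-$ and $p_+$. It remains to average over $t$. ∎

**Remark 11.** In our notation, Theorem 1 of Pauwels et al. (2018) states that $C_\lambda(x)\sim C_\lambda^{(t)}$ when a bounded density is continuous at $x$ with value $t>0$. Theorem 10 shows that at a jump one has to average this expression over all intermediate values of the density, although the density need not take any of them.

### 5.2 General translation invariant kernels on the line

The experiments of Nguyen et al. (2023) use the kernel $1+e^{-(x-y)^2/2}$, which does not satisfy Assumption 1. We now cover this kernel by a different argument, at the price of global conditions on the measures. Assumptions 1 and 2 are no longer imposed. We measure the approximation error by

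$$\mathcal A(\lambda)=\inf_{f\in\mathcal H_K}\big(\|f-\beta\|^2_{L_{2,p}}+\lambda\|f\|^2_{\mathcal H_K}\big)^{1/2}.$$

It tends to zero with $\lambda$ when $\mathcal H_K$ is dense in $L_{2,p}$.

**Theorem 12.** *Let $K(x,y)=\Psi(x-y)$ be a real continuous positive definite kernel on $\mathbb R$, with $\mathcal H_K$ dense in $L_{2,p}$. Suppose that, on each of $(-\infty,0)$ and $(0,\infty)$, the logarithm of the density of $p$ is Lipschitz and $\beta$ is locally absolutely continuous. Suppose also that $\beta,\beta'\in L_{2,p}$. Let $p_\pm$ and $\beta_\pm$ be the one-sided limits at the origin, with $\beta_+\ne\beta_-$. Then every scheme (5) satisfies, for all $\lambda>0$,*

$$\mathbb E\,|\beta^\lambda_{\mathbf X}(0)-\beta_*|\le c\Big(\mathcal A(\lambda)+\frac{m^{-1/2}+n^{-1/2}}{\lambda}\Big).$$

**Proof.** Let $\tau$ range over the closed interval with endpoints $1$ and $\tau_0=p_-/p_+$. Let $p_\tau$ be the density of $p$ multiplied by $\tau$ on $(0,\infty)$, so that $p_{\tau_0}$ is continuous. For $z\in\Sigma$ put

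$$u=(zI+T_{p_\tau})^{-1}T_{p_\tau}\beta,\qquad v=u-\beta,\qquad v_\pm=u(0)-\beta_\pm.$$

Regarding $T_{p_\tau}$ as an operator on $L_{2,p_\tau}$, we have $v=-z(zI+T_{p_\tau})^{-1}\beta$. For $z>0$, the function $u$ minimizes $\|f-\beta\|^2_{L_{2,p_\tau}}+z\|f\|^2_{\mathcal H_K}$. The spectral theorem and (4) therefore give

$$\|v\|_{L_{2,p}}\le c\,\mathcal A(|z|)\le c,\tag{16}$$

uniformly in $\tau$ and $z\in\Sigma$.

We first show that $u$ is Lipschitz. With $D_tf=f(\cdot+t)-f$, translation invariance yields

$$(zI+T_{p_\tau})D_tu=\Psi*\big(D_t(p_\tau\beta)-u(\cdot+t)D_tp_\tau\big).$$

The functions $p_\tau$ and $p_\tau\beta$ have bounded variation on $\mathbb R$, and $u$ is bounded. So the expression in brackets has $L_1$-norm $O(|t|)$. Hence $\|D_tu\|_\infty\le c\|D_tu\|_{\mathcal H_K}=O(|t|)$.

Next, $zu=-\Psi*\phi$ with $\phi=p_\tau v\in L_1$. Since $\Psi$ is even, the function

$$t\mapsto\int\phi(x)u(x+t)\,dx=-z^{-1}\iint\phi(x)\phi(y)\Psi(x-y+t)\,dx\,dy$$

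is even. Differentiating at $t=0$ gives $\int p_\tau vu'\,dx=0$.

On each half-line, $p_\tau v^2$ and its derivative $p_\tau'v^2+2p_\tau v(u'-\beta')$ are integrable. Integrating this derivative over both half-lines, we obtain

$$p_-v_-^2-\tau p_+v_+^2=\int p_\tau'v^2dx-2\int p_\tau v\beta'\,dx.$$

Define

$$P=\sqrt{\tau p_+}\,v_++\sqrt{p_-}\,v_-,\qquad Q=\sqrt{\tau p_+}\,v_+-\sqrt{p_-}\,v_-.$$

Using (16), $|p_\tau'|\le cp_\tau$ and $v_--v_+=\beta_+-\beta_-$, we find

$$|PQ|\le c\,\mathcal A(|z|),\qquad|P|+|Q|\ge\gamma:=\min\{\sqrt{p_-},\sqrt{p_+}\}\,|\beta_+-\beta_-|>0.$$

We must decide which of the two factors is small. Let $|z|$ be so small that $|PQ|<\gamma^2/4$ for all $\tau$. Then $|P|\ne|Q|$ for all $\tau$. At $\tau=\tau_0$ we have $|Q|=\sqrt{p_-}\,|\beta_+-\beta_-|\ge\gamma$, so $|Q|>|P|$ there. Both factors are continuous in $\tau$. Hence $|Q|>|P|$, and so $|Q|\ge\gamma/2$, also at $\tau=1$.

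From now on $\tau=1$. Then $P=(\sqrt{p_-}+\sqrt{p_+})(u(0)-\beta_*)$, and we conclude that

$$|u(0)-\beta_*|\le c\,\mathcal A(|z|).\tag{17}$$

This extends to all $z\in\Sigma$, because for $|z|$ bounded below $u(0)$ is bounded and $\mathcal A(|z|)$ is bounded below.

Finally, the empirical counterpart $u_{\mathbf X}=(zI+T_{\hat p})^{-1}T_{\hat q}\mathbf 1$ satisfies

$$u_{\mathbf X}-u=(zI+T_{\hat p})^{-1}\big((T_{\hat q}-T_q)\mathbf 1-(T_{\hat p}-T_p)u\big).$$

The two terms in brackets are centered sample means in $\mathcal H_K$, with second moments at most $\Psi(0)/m$ and $\Psi(0)\|u\|^2_{L_{2,p}}/n$. By (4) and (16),

$$\mathbb E|u_{\mathbf X}(0)-u(0)|\le c(m^{-1/2}+n^{-1/2})/|z|.$$

We add (17), set $z=\lambda w$ and integrate against $|\nu|$, using $|w|\ge w_0$ and $\mathcal A(\lambda|w|)\le(1+|w|)\mathcal A(\lambda)$. ∎

**Remark 13.** Translation invariance cannot be replaced by a condition on the set $\mathcal H_K$ alone. Let $\varphi(x)=t_\pm x$ for $\pm x\ge0$, with $t_\pm>0$, and consider the kernel $e^{-|\varphi(x)-\varphi(y)|}$. Its RKHS is $H^1(\mathbb R)$ for all $t_\pm$. Theorem 8, applied to the images of $p$ and $q$ under $\varphi$, gives the limit (1) with $p_\pm/t_\pm$ in place of $p_\pm$. So equivalent norms on one space produce every value strictly between $\beta_-$ and $\beta_+$.

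Our results do not cover spectral cut-off, corners of the interface, or the Gaussian kernel in dimension $d\ge2$.

## 6 Illustrations

In two cases on the line, with $w=1$, Proposition 5 can be checked by hand. For $a_0=\omega^2$, which corresponds to the Laplace kernel, the solution of (8) is

$$\kappa(x)=\frac{e^{-\sqrt{p_\pm}\,|x|}}{\sqrt{p_-}+\sqrt{p_+}},\qquad\pm x>0.$$

Here (1) has the form of the classical rule for the contact temperature of two bodies with equal conductivities and heat capacities $p_\pm$ (Carslaw and Jaeger, 1959). The square roots are the decay rates of $\kappa$, which might suggest the weights $p_\pm^{1/(2s)}$ in general.

The case $a_0=\omega^4$, which corresponds to the Matérn kernel of smoothness $3/2$, separates this guess from (1). With $p_\pm=4b_\pm^4$ and $b_\pm>0$,

$$\kappa(x)=\frac{e^{-b_\pm|x|}\big(\cos b_\pm x+(b_\mp/b_\pm)\sin b_\pm|x|\big)}{2(b_-+b_+)(b_-^2+b_+^2)},\qquad\pm x>0.$$

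The decay rates are now fourth roots of the densities. Nevertheless $p_+\int_0^\infty\kappa\,dx=b_+^2/(b_-^2+b_+^2)$, which is again the square-root weight.

If only the density of $q$ jumps, then $\beta_*$ is the arithmetic mean of $\beta_\pm$. If only the density of $p$ jumps, then $\beta_*$ is their *geometric* mean. For example, let $q$ have a continuous density, and let $\beta_-=1$ and $\beta_+=1/4$. The quotients $q(B_r)/p(B_r)$ tend to $2/5$ and the midpoint of the jump is $5/8$, whereas the regularized estimators tend to $1/2$.

Finally, the selected versions violate the rule $(dq/dp)(dp/dq)=1$ at every jump of $\beta$. Suppose that $\beta$ is bounded above and away from zero, and put $y_\pm=\sqrt{\beta_\pm}$. By Theorem 8, applied in both directions, the product of the two estimators at the origin tends to

$$1+\frac{\sqrt{p_-p_+}\,(y_-+y_+)(y_+-y_-)^2}{y_-y_+\,(\sqrt{p_-}+\sqrt{p_+})(\sqrt{p_-}\,y_-+\sqrt{p_+}\,y_+)}.$$

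This exceeds $1$ exactly when $\beta_+\ne\beta_-$.
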